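# Optimal Memory Tradeoffs for the Top Singular Vector in One Pass over Randomly Ordered Columns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Column sampling approximates a large matrix in little memory, but its error in the spectral norm contains an additive multiple of the Frobenius norm. We determine what it costs to remove that term for a rank one approximation computed in one pass over randomly ordered columns.

Consider $m\times m$ matrices with polynomially bounded integer entries and algorithms with $s$ bits of memory, where $m\log^5 m\le s\le m^2/\log m$. The smallest factor $\rho$ for which

$$\|A-hh^TA\|_2^2\le\rho\,\sigma_2^2(A)$$

can be guaranteed with probability $0.9$, where $h$ is the unit vector returned, is $\rho=\Theta\big(\sqrt{\log(m^2/s)}\big)$. With nearly linear memory it is therefore $\Theta(\sqrt{\log m})$.

The lower bound comes from a sharp tradeoff between memory and samples for principal component analysis. Let the columns be independent Gaussian vectors with covariance $I+\theta vv^T$, where $v$ is an unknown unit vector, and fix $\theta>0$ and $0\le\alpha<1$. To estimate $v$ in one pass with $m^{1+\alpha+o(1)}$ bits,

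$$(1-\alpha+o(1))\,\frac{m\log m}{\theta^2}$$

columns are necessary and sufficient. Thus the logarithm in the sample complexity of Oja's algorithm, and its leading constant, are forced by the memory bound alone. The proof uses transportation inequalities to limit the rate at which a memory state can gain information about $v$.

## 1 Introduction

We study the approximation of a matrix $A\in\mathbb R^{m\times n}$ that can be read but not stored. Drineas, Kannan, and Mahoney [5] showed that two passes and $O(1/\epsilon^2)$ sampled columns yield a matrix $H$ with at most $k$ orthonormal columns such that

$$\|A-HH^TA\|_2^2\le\sigma_{k+1}^2+\epsilon\|A\|_F^2. \tag{1}$$

The spectral norm matters most when a few large singular values sit above many small ones. In that case $\|A\|_F^2$ can be of order $m\sigma_{k+1}^2$, and the last term of (1) dominates unless the sample is as large as $AA^T$. One would like a bound in terms of $\sigma_{k+1}$ alone.

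The difficulty is already present for $k=1$. The task is then to find the top singular vector whenever the ratio $R=\sigma_1^2/\sigma_2^2$ is large, and the question is how large $R$ must be for a given amount of memory.

We answer this question for one pass over columns in random order. The RandomOrderSVD algorithm of Section 4 stores about $r$ vectors, up to logarithmic factors. It succeeds with probability $0.9$ on every matrix with $R\ge C\sqrt{\log(em/r)}$. Section 5 shows that this cannot be improved by more than a constant factor, in the range of memory given in the abstract. The hard matrices have independent Gaussian columns, and for such columns we find the exact leading constant. Figure 1 summarizes the results.

| input | memory in bits | quantity | value | upper bound | lower bound |
|---|---|---|---|---|---|
| $m\times m$, polynomially bounded integers, random order | $m\log^5m\le s\le m^2/\log m$ | best factor $\rho$ for $k=1$ | $\Theta(\sqrt{\log(m^2/s)})$ | Theorem 2 | Theorem 4 |
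| independent $\mathcal N(0,I+\theta vv^T)$, fixed $\theta$ | $m^{1+\alpha+o(1)}$, $0\le\alpha<1$ | columns needed | $(1-\alpha+o(1))\,m\log m/\theta^2$ | Theorem 5 | Theorem 3 |

Figure 1: Summary of the one-pass tradeoffs

The closest earlier work is that of Price and Xun [16] and of Kacham and Woodruff [10].

- Price and Xun treat arbitrary orders. They show that a variant of Oja's algorithm [13] succeeds in nearly linear memory for $R$ of order $\log n\log m$. They also show that vanishing error at constant $R$ needs quadratic memory.
- Kacham and Woodruff lower the requirement to order $\log m$ for random orders. They show that this variant, with any fixed step size, can fail for $R$ of order $\log m/\log\log m$.
- Kacham and Woodruff also obtain correlation $1-O(R^{-1/2})$ at constant $R$ by storing all columns of large norm. This takes quadratic memory in the worst case. Their lower bound concerns correlation $1-O(R^{-2})$.

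These results left open whether a large constant $R$ permits constant correlation in nearly linear memory. We show that it does not, and that the threshold has order $\sqrt{\log m}$. Above the threshold we obtain correlation $1-O(1/R)$ with no assumption on the column norms. For comparison, the guarantee of Frequent Directions [7] gives a factor $\rho$ with about $m^2/\rho$ numbers in the worst case. Our algorithm needs $m+m^2e^{-c\rho^2}$, up to logarithmic factors.

In other related work, streaming algorithms for independent samples are analyzed in [8, 9, 12], and the $m\log m$ sample complexity of online gradient methods is studied in [2]. Memory lower bounds are known for detecting a correlated pair of coordinates [3] and for tensor problems [6]. We know of no earlier proof that the logarithm is necessary for all small-memory algorithms.

Several ideas in our proofs have earlier sources. The separate treatment of large columns appears in [10, 16], and block power iteration on a stream appears in [10, 12]. Simchowitz, El Alaoui, and Recht [17] showed that information about a planted vector grows at most geometrically under matrix-vector queries. We prove a statement of this kind when the algorithm may apply any function to the data. The use of Gaussian noise to pass from transportation distance to relative entropy follows [15]. The comparison of densities in Lemma 6 is the one behind the sampler of [11].

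Section 2 describes the two kinds of input, and Section 3 reviews background. Section 4 treats the algorithm for arbitrary matrices, Section 5 the lower bounds, and Section 6 the matching algorithm for Gaussian columns. Section 7 concludes.

## 2 Two Applications

### 2.1 Shuffled Data Sets

A large data set is often shuffled once and then read sequentially. In the *random order model* the matrix $A$ is arbitrary, and its columns arrive in a uniformly random order. Probabilities refer to this order and to the random choices of the algorithm.

### 2.2 Principal Component Analysis

In the *spiked model*, $v$ is drawn from the uniform distribution $\pi$ on the unit sphere of $\mathbb R^m$. Given $v$, the columns are independent with law $\mathcal N(0,I+\theta vv^T)$. An algorithm that stores the sample covariance matrix estimates $v$ consistently, up to sign, as soon as $n/m\to\infty$. The columns are exchangeable, so lower bounds in this model transfer to the random order model.

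## 3 Review of Relevant Background

### 3.1 Review of Linear Algebra

We write $|x|$ for the Euclidean length, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The singular values of $A$ are $\sigma_1\ge\sigma_2\ge\cdots$. Logarithms are natural, $m\ge3$, and $c,C$ are positive absolute constants that may change between occurrences.

If $Z$ is a standard Gaussian $m\times b$ matrix and $g$ is a standard Gaussian vector in $\mathbb R^b$, then each of

$$\|Z\|_2\le\sqrt m+\sqrt b+t,\qquad |g|\le\sqrt b+t \tag{2}$$

fails with probability at most $e^{-t^2/2}$. Also, $\|ZZ^T/b-I\|_2\to0$ in probability when $b/m\to\infty$ [4].

A random sign matrix with $O(\log 2n)$ rows, suitably scaled, preserves the lengths of $n$ fixed vectors within a factor of $2$ with probability at least $0.99$ [1].

### 3.2 Review of the Computational Model

A *one-pass algorithm with $s$ bits* knows $m$ and $n$, reads the columns one at a time, and retains $s$ bits between columns. For the lower bounds it may see each column exactly, know its position, compute without limit, and consult a free random string. This includes one pass, in column order, of the Pass-Efficient model used in [5].

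### 3.3 Review of Information and Transportation

Write $D(\mu\|\nu)$ for relative entropy, $I$ for mutual information, and $\mathcal L(U|V)$ for a conditional law. We use the chain rule, data processing, and the following identity, valid for any family of laws $Q_Z$ indexed by $Z$:

$$\mathbf E\,D(\mathcal L(U|V,Z)\,\|\,Q_Z)=I(U;V|Z)+\mathbf E\,D(\mathcal L(U|Z)\,\|\,Q_Z). \tag{3}$$

The left side of (3) can only increase if $U$ is conditioned on more variables.

The first part of the next theorem is due to Talagrand [18]. The second follows from the theorem of Otto and Villani [14], since the sphere has Ricci curvature $m-2$.

**Theorem 1** *Any law $\mu$ on a Euclidean space can be coupled with the standard Gaussian law so that $\mathbf E|x-x'|^2\le2D(\mu\|\mathcal N(0,I))$. Any law $\mu$ on the unit sphere of $\mathbb R^m$ can be coupled with $\pi$ so that $\mathbf E|x-x'|^2\le2D(\mu\|\pi)/(m-2)$.*

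In particular, the mean of $\mu$ has squared length at most $2D(\mu\|\mathcal N(0,I))$. Expanding the Gaussian density then gives, for every vector $\Delta$,

$$\sqrt{D(\mu\|\mathcal N(\Delta,I))}\le\sqrt{D(\mu\|\mathcal N(0,I))}+|\Delta|/\sqrt2. \tag{4}$$

## 4 Random Order SVD Approximation Algorithm

### 4.1 The Algorithm

The algorithm produces several *candidates*, which are vectors $A\beta$ with $|\beta|=1$, and returns the direction of the longest. The component of a candidate orthogonal to the top left singular vector has length at most $\sigma_2$. A long candidate is therefore automatically accurate.

For a column submatrix $P$ of $A$ and a matrix $Y$ with $m$ rows, let $\mathrm{cand}(P,Y)$ be a longest vector $P\beta$ with $\beta$ a unit vector in the range of $P^TY$. It is zero if $P^TY=0$. Such vectors have the form

$$PP^TYq\,/\,(q^TY^TPP^TYq)^{1/2}.$$

Hence, if $Y$ is known before $P$ is read, it suffices to accumulate $PP^TY$.

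The algorithm is given in Figure 2, where $K$ is a large absolute constant. Steps that are undefined because a piece is empty or zero are skipped.

> **RandomOrderSVD Algorithm**
>
> **Input:** the columns of $A\neq0$ in random order, and an integer $1\le r\le m$.
>
> **Output:** a unit vector $h\in\mathbb R^m$.
>
> - Let $L=\lceil\log(em/r)\rceil$. Cut the stream into consecutive pieces $A',X_1,\dots,X_{2L},A''$. Their sizes are multinomial, with probability $1/3$ for each of $A'$ and $A''$ and $1/(6L)$ for each $X_j$. Write $B=[X_1,\dots,X_{2L}]$.
> - Keep the longest column of $A$ as a candidate.
> - While reading $A'$, compute $f=\|A'\|_F^2$ and $S=A'\Omega$, where $\Omega$ has $O(\log2n)$ columns of random signs.
> - While reading $B$, keep its column $a^*$ with the largest $|S^Ta^*|$. Take $\mathrm{cand}(A'',a^*)$ as a candidate.
> - Let $Y_0$ be a standard Gaussian $m\times r$ matrix, rounded to $O(\log m)$ binary places. Let $Q$ be the least power of two that is at least $500L$. Draw $\xi_1,\dots,\xi_L$ independently and uniformly from $\{1/Q,2/Q,\dots,1\}$.
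> - For each power of two $\eta$ in $[L\sqrt K/(24f),\,mL\sqrt K/f]$, in parallel:
>   - set $Y_j=Y_{j-1}+\xi_j\eta X_jX_j^TY_{j-1}$ for $j=1,\dots,L$;
>   - take $\mathrm{cand}([X_{j+1},\dots,X_{2L}],Y_j)$ as a candidate for $j=0,\dots,L-1$.
> - Return the longest candidate, normalized.

Figure 2: The RandomOrderSVD Algorithm

The coefficients $\xi_j$ protect against cancellation. A single unlucky block can undo all the progress of a power iteration, and the algorithm cannot recognize such a block. With random coefficients, the iteration grows almost as fast as if the unlucky blocks had been left out.

### 4.2 Analysis of the Implementation and Running Time

There are $O(\log m)$ values of $\eta$, and each needs $O(L)$ matrices of size $m\times r$. The rows of $\Omega$ are generated as needed and discarded.

Suppose that the entries of $A$ are integers of size $(mn)^{O(1)}$. The pass can then be carried out exactly with dyadic numbers of $O(L\log(mn))$ bits. (The entries of $Y_0$ may be clipped at $C\sqrt m$, since the analysis already counts larger values as failures.) The memory is therefore

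$$O(mr\log^4(mn))\ \text{bits},$$

and each column takes time $mr\cdot\mathrm{polylog}(mn)$. After the pass, the candidates are obtained from generalized eigenvalue problems of order $r$.

### 4.3 Analysis of the Error

**Theorem 2** *Let $A\in\mathbb R^{m\times n}$ be nonzero, with top left singular vector $u$, and let its columns arrive in random order. If $\sigma_1^2\ge\sqrt{KL}\,\sigma_2^2$, then with probability at least $0.9$ the output of* RandomOrderSVD *satisfies*

$$1-(h^Tu)^2\le K\sigma_2^2/\sigma_1^2,\qquad \|A-hh^TA\|_2^2\le(K+1)\sigma_2^2. \tag{5}$$

*Consequently, with no assumption on the singular values, with probability at least $0.9$,*

$$\|A-hh^TA\|_2^2\le C\sqrt{\log(em/r)}\;\sigma_2^2. \tag{6}$$

If the hypothesis of (5) fails, then (6) holds for every unit vector $h$. So assume the hypothesis, and rescale so that

$$\lambda:=\sigma_1^2=\sqrt{KL},\qquad\sigma_2\le1.$$

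It suffices to find a candidate of squared length at least $\lambda/K$. The first part of (5) then follows from $\|(I-uu^T)A\|_2=\sigma_2$. The second follows from $AA^T\preceq\sigma_1^2uu^T+\sigma_2^2I$.

We take $K\ge10^4$. If some column has $(u^Ta)^2\ge\lambda/10^4$, the longest column suffices, so assume that none does.

Because the order is uniform and the sizes are multinomial, the columns are assigned to the pieces independently. Let $\mathcal E$ be the event that

$$|P^Tu|^2\ge\lambda/12\quad\text{for }P=A',\ \ P=A'',\ \text{ and }P=[X_{L+1},\dots,X_{2L}].$$

If each column enters $P$ with probability $p$, then $|P^Tu|^2$ has mean $p\lambda$ and variance at most $p\lambda^2/10^4$. Chebyshev's inequality gives $\mathbf{Pr}[\mathcal E]\ge0.99$.

For any column submatrix $P$ and any column $a$ of $A$,

$$P^Ta=(u^Ta)P^Tu+e,\qquad|e|\le\sigma_2^2\le1. \tag{7}$$

Call $a$ *heavy* if $\sqrt\lambda\,|u^Ta|>200$. From now on we condition on the sets of columns in $A'$, $B$, and $A''$.

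**Lemma 1** *If $B$ has a heavy column, then with probability at least $0.99$ either $\mathcal E$ fails or $|\mathrm{cand}(A'',a^*)|^2\ge\lambda/48$.*

*Proof:* Suppose that $\mathcal E$ holds and that the sketch preserves every $|A'^Ta|$ within a factor of $2$. By (7), a heavy column has $|A'^Ta|\ge200/\sqrt{12}-1>56$. Hence $|A'^Ta^*|\ge14$, and (7) gives $\sqrt\lambda|u^Ta^*|\ge13$.

By (7) again, $\beta=A''^Ta^*$ is a multiple of $A''^Tu$ of length at least $3$, plus a vector of length at most $1$. Thus $|u^TA''\beta|\ge\frac12|A''^Tu||\beta|$, and the lemma follows. ◇

The case without heavy columns uses an anticoncentration bound.

**Lemma 2** *Let $F$ be a real polynomial of degree at most one in each of $\xi_1,\dots,\xi_L$, and let $\phi_0$ be any one of its coefficients. With probability at least $0.98$, $|F(\xi)|\ge e^{-300L}|\phi_0|$.*

*Proof:* Suppose that $\phi_0\ne0$ is the coefficient of $\prod_{i\in J}\xi_i$. Substitute the variables in order. After $j$ substitutions, let $\phi_j$ be the coefficient of $\prod_{i\in J,\,i>j}\xi_i$. Then $\phi_L=F(\xi)$. Moreover $\phi_j=p+q\xi_j$, where $p,q$ depend only on earlier variables and one of them equals $\phi_{j-1}$.

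Put $\tau_j=|\phi_j/\phi_{j-1}|$, with $\tau_j=1$ if $\phi_{j-1}=0$. If $|q|<|\phi_{j-1}|/2$, then $\tau_j\ge1/2$. Otherwise, $\tau_j<t$ confines $\xi_j$ to an interval of length at most $4t$. In both cases $\mathbf{Pr}[\tau_j<t]\le5t$ for $t\ge1/Q$.

Hence all $\tau_j$ are at least $1/Q$ with probability at least $0.99$. Also, the positive part of $\min(\log(1/\tau_j),\log Q)$ has mean at most $1+\log5<3$. By Markov's inequality, these positive parts sum to at most $300L$ with probability at least $0.99$. ◇

Assume now that $B$ has no heavy column. Put $d=B^Tu$ and $G=B^TB$. Then

$$G=dd^T+G',\qquad\|G'\|_2\le1,\qquad|d|^2\le\lambda,\qquad d_i^2\le200^2/\lambda, \tag{8}$$

so every column of $G$ has length at most $201$.

Fix the step size for which $L\sqrt K/2<\eta\sigma_1^2\le L\sqrt K$. After rescaling, $\sqrt L/2<\eta\le\sqrt L$. On $\mathcal E$ we have $\sigma_1^2/12\le f\le m\sigma_1^2$, so the algorithm tries this value. We define $Y_j$ with this $\eta$ in any case.

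Let $R_j$ index the columns of $B$ that come after block $j$, and let $\Pi_j$ be the coordinate projection onto block $j$. Given the earlier blocks, the indices in $R_{j-1}$ enter block $j$ independently with probability

$$p_j=1/(2L-j+1)\in[1/(2L),\,1/L].$$

Let $\Gamma$ be the Gaussian matrix of which $Y_0$ is the rounding. Put $q=\Gamma^Tu/|\Gamma^Tu|$ and $y_j=Y_jq$. Let $\beta_j=(B^Ty_j)|_{R_j}$, where restriction sets the other coordinates to zero. Then

$$\beta_j=(\beta_{j-1}+\xi_j\eta\,G\Pi_j\beta_{j-1})|_{R_j}. \tag{9}$$

Finally, let $\ell=\max_{j<L}|B\beta_j|/|\beta_j|$, with $0/0=0$. On $\mathcal E$ some candidate has length at least $\ell$. The next two lemmas show that $\beta_j$ can grow quickly only if $\ell$ is large, and that it does grow quickly.

**Lemma 3** *With probability at least $0.99$,*

$$|\beta_L|\le\big(C+\ell\sqrt{K/\lambda}\big)^L|\beta_0|,$$

*where $C$ does not depend on $K$.*

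*Proof:* Write $\beta=\beta_{j-1}$ and $G\Pi_j\beta=p_jG\beta+G(\Pi_j-p_jI)\beta$. For the first term,

$$\eta p_j|G\beta|\le\sqrt{\lambda/L}\,|B\beta|\le\ell\sqrt{K/\lambda}\,|\beta|.$$

Given the past, the second term is a sum of independent centered vectors, with mean square at most $201^2p_j|\beta|^2$. Since $\eta^2p_j\le1$, equation (9) gives

$$|\beta_j|\le(1+\ell\sqrt{K/\lambda}+\zeta_j)|\beta_{j-1}|,$$

where $\zeta_j\ge0$ and $\mathbf E\zeta_j\le201$. Apply Markov's inequality to the average of the $\zeta_j$, and then the inequality of arithmetic and geometric means. ◇

**Lemma 4** *If $K$ is large enough, then with probability at least $0.95$ either $\mathcal E$ fails, or $\beta_L\ne0$ and*

$$|\beta_L|\ge(cK^{1/4})^L|\beta_0|,$$

*where $c$ does not depend on $K$.*

*Proof:* We first follow an idealized iteration that starts from $y_0^\circ=u$. At step $j$ it either applies $\eta X_jX_j^T$ or does nothing. Put $\beta^\circ_j=(B^Ty_j^\circ)|_{R_j}$. We maintain a representation

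$$\beta_j^\circ=x_j\,d|_{R_j}+e_j,\qquad|e_j|\le|x_j|\sqrt\lambda/24,$$

starting with $x_0=1$ and $e_0=0$. It implies $|\beta_j^\circ|\le2|x_j|\sqrt\lambda$. As long as $d|_{R_j}$ has squared length at least $\lambda/12$, it also implies

$$|d^T\beta_j^\circ|\ge|x_j|\lambda/24. \tag{10}$$

Write $x=x_{j-1}$ and $\beta=\beta_{j-1}^\circ$. Call step $j$ *good* if

$$|d^T\Pi_j\beta|\ge p_j|x|\lambda/48\quad\text{and}\quad|\Pi_j\beta|\le p_j|x|\lambda^{3/2}/(48\cdot24).$$

Given the past, (8) shows that $d^T\Pi_j\beta$ has mean $p_jd^T\beta$ and variance at most $Cp_jx^2$. Also $\mathbf E|\Pi_j\beta|^2\le4p_jx^2\lambda$. Thus, whenever (10) holds at time $j-1$, the step fails to be good with probability at most

$$C/(p_j\lambda^2)\le2C/K\le10^{-3}.$$

Apply $\eta X_jX_j^T$ at the good steps only, and let $J$ be the set of these steps. A skipped step merely restricts $e_{j-1}$. At a good step, (8) lets us take

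$$x_j=\eta\,d^T\Pi_j\beta,\qquad e_j=\eta(G'\Pi_j\beta)|_{R_j}.$$

This preserves the representation and gives $|x_j|\ge(\sqrt K/192)|x_{j-1}|$. By Markov's inequality, the probability that $\mathcal E$ holds and $|J|<L/2$ is at most $0.002$.

Fix blocks for which $\mathcal E$ holds and $|J|\ge L/2$. Consider $F(\xi)=d^T\beta_L$, which has degree at most one in each $\xi_j$. Its coefficient of $\prod_{j\in J}\xi_j$ is $w^Ty_0$, for a vector $w$ that depends only on the blocks. By construction and (10),

$$|w^Tu|=|d^T\beta_L^\circ|\ge(\sqrt K/192)^{L/2}\lambda/24.$$

Now $\Gamma q=|\Gamma^Tu|\,u+g$, where $g$ is an independent standard Gaussian vector in $u^\perp$. A variable with law $\mathcal N(\mu,\sigma^2)$ has absolute value below $t\max(|\mu|,\sigma)$ with probability at most $Ct$. Therefore, with probability at least $0.98$,

$$\|\Gamma\|_2\le C\sqrt m,\qquad|w^T\Gamma q|\ge c\max(\sqrt r\,|w^Tu|,\,|w|).$$

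The rounding can be chosen to make $\|Y_0-\Gamma\|_2\le c/2$. Then $|w^Ty_0|\ge(c/2)\sqrt r|w^Tu|$ and $|\beta_0|\le C\sqrt{\lambda m}$.

By Lemma 2, with probability at least $0.98$ over $\xi$,

$$|\beta_L|\ge|F(\xi)|/\sqrt\lambda\ge c\,e^{-300L}(\sqrt K/192)^{L/2}\sqrt{\lambda r}.$$

The lemma follows since $m/r\le e^L$. ◇

*Proof of Theorem 2:* If $B$ has a heavy column, apply Lemma 1. Otherwise Lemmas 3 and 4 give $\ell\sqrt{K/\lambda}\ge cK^{1/4}-C\ge1$ for large $K$. In either case some candidate has squared length at least $\lambda/K$. The total failure probability is at most $0.07$. ◇

## 5 Lower Bounds for One-Pass Algorithms

### 5.1 Statement of Theorems 3 and 4

**Theorem 3** *Let $\theta>0$, $0<\gamma\le1$, and $\Theta=(1+\theta)/\gamma$, and suppose that $m\ge C\Theta^4$. Suppose that a one-pass algorithm with $s$ bits reads $n$ columns from the spiked model and returns $H\in\mathbb R^{m\times k}$ with orthonormal columns. Then*

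$$\mathbf E|H^Tv|^2\le\frac{2k}m+C\Theta^7\Big(1+\frac nm\Big)\frac{s+m}{m^2}\exp\Big((1+\gamma)\frac{\theta^2n}m\Big). \tag{11}$$

*In particular, fix $\theta$, $\gamma$, and $0\le\alpha<1$. If $s\le m^{1+\alpha+o(1)}$ and $n\le(1-\alpha-\gamma)m\log m/\theta^2$, then a returned unit vector $h$ has $\mathbf E(h^Tv)^2\le m^{-\gamma^2+o(1)}$.*

**Theorem 4** *There is an absolute constant $C_0$ with the following property. Let $m\le s\le m^2/C_0$ and $1\le k\le m/100$, and put $\rho=\sqrt{\log(m^2/s)}$. Consider a one-pass algorithm with $s$ bits that returns $H\in\mathbb R^{m\times k}$ with orthonormal columns.*

*Then there is a nonzero $m\times m$ integer matrix $A$, with entries bounded by $m^2$ and with $\sigma_1^2\ge\rho\sigma_2^2/72$, for which the following holds. In the random order model, with probability at least $0.9$,*

$$|H^Tu|^2\le\tfrac12,\qquad\|A-HH^TA\|_2^2\ge\tfrac12\sigma_1^2\ge\frac{\rho}{144}\sigma_2^2,$$

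*where $u$ is the top left singular vector of $A$.*

The first row of Figure 1 follows from Theorem 4 and from Theorem 2 with $r=\lfloor cs/(m\log^4m)\rfloor$.

### 5.2 Proof of Theorem 3

We divide the stream into blocks, and show that each block multiplies the information in memory by at most a known factor, apart from a small additive term. Put

$$\kappa=\frac\theta{1+\theta},\quad\delta=\frac1{10\Theta},\quad b_0=\Big\lfloor\frac{\delta^2m}{100}\Big\rfloor,\quad\Lambda=\frac{1+\theta}{(1-\gamma/10)m},\quad\sigma^2=\frac{1-\gamma/10}m.$$

A block is an $m\times b$ matrix $X$ with $1\le b\le b_0$. Let $P_v$ be its law given $v$, and let $P_0$ be the standard Gaussian law. The formula for the relative entropy of Gaussians gives

$$D(P_v\|P_{v'})=\tfrac12b\kappa\theta\big(1-(v^Tv')^2\big)\le\tfrac12b\kappa\theta|v-v'|^2,\qquad D(P_v\|P_0)\le\tfrac12b\theta\le m. \tag{12}$$

Let $\pi_X$ be the posterior law of $v$ given $X$ alone. Its density with respect to $\pi$ is proportional to $\exp(\kappa|X^Tv|^2/2)$.

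#### 5.2.1 General Lemmas

The first two lemmas replace $\pi_X$ by the direction of a Gaussian vector whose covariance varies slowly with $X$.

Call $X$ *regular* if $\|X\|_2^2\le(1+\delta)m$. Under $P_v$ we may write $X=(I+\theta vv^T)^{1/2}Z$ with $Z$ standard Gaussian, so that

$$\|X\|_2^2\le\|Z\|_2^2+\theta|Z^Tv|^2.$$

Apply (2) with $t=\delta\sqrt m/10$. Under $P_v$ and under $P_0$, a block is irregular with probability at most $2e^{-\delta^2m/200}$. Since $m\ge C\Theta^4$ and $\mathbf E\|X\|_2^4\le Cm^2$, this gives

$$\mathbf{Pr}[X\text{ irregular}]\le Cm^{-2},\qquad\mathbf E\big[\|X\|_2^2;\ X\text{ irregular}\big]\le C. \tag{13}$$

For regular $X$, define

$$\Sigma_X=(zI-\kappa XX^T)^{-1},$$

where $z>\kappa\|X\|_2^2$ is the unique number for which $\mathbf{Tr}\,\Sigma_X=1$. For irregular $X$, define $\Sigma_X=I/m$.

**Lemma 5** *For every $X$,*

$$(1-\gamma/20)I/m\preceq\Sigma_X\preceq\Lambda I.$$

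*Let $\Psi_X=(\Sigma_X-\sigma^2I)^{1/2}$. If $X$ and $X'$ are regular, then*

$$\|\Psi_X-\Psi_{X'}\|_F^2\le C\Theta^4m^{-2}\|X-X'\|_F^2.$$

*Proof:* The first claim is clear for irregular $X$. For regular $X$, the bound $\Sigma_X\succeq I/z$ gives $z\ge m$. Hence

$$\|\Sigma_X\|_2\le\frac1{m(1-\kappa(1+\delta))}=\frac{1+\theta}{m(1-\theta\delta)}\le\Lambda.$$

All but at most $b$ eigenvalues of $\Sigma_X$ equal $1/z$, so $1\le m/z+b\Lambda$. The lower bound follows because $b\Lambda\le\gamma/20$.

Let $E=\Sigma_X-\Sigma_{X'}$. Since $\mathbf{Tr}\,E=0$,

$$\Lambda^{-2}\|E\|_F^2\le\mathbf{Tr}(E\Sigma_{X'}^{-1}E\Sigma_X^{-1})=\mathbf{Tr}\big(E(\Sigma_{X'}^{-1}-\Sigma_X^{-1})\big)=\kappa\,\mathbf{Tr}\big(E(XX^T-X'X'^T)\big).$$

Thus $\|E\|_F\le3\Lambda^2\sqrt m\|X-X'\|_F$.

With $F=\Psi_X-\Psi_{X'}$ we have $E=\Psi_XF+F\Psi_{X'}$. Both $\Psi_X$ and $\Psi_{X'}$ are at least $\sqrt{\gamma/(20m)}\,I$. Taking the inner product with $F$ gives $\|F\|_F^2\le(5m/\gamma)\|E\|_F^2$, and the second claim follows. ◇

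**Lemma 6** *Let $\nu_X$ be the law of $g/|g|$ for $g\sim\mathcal N(0,\Sigma_X)$. Then $\log(d\pi_X/d\nu_X)$ is at most $C(1+\theta)$ if $X$ is regular, and at most $\|X\|_2^2$ otherwise.*

*Proof:* For irregular $X$ we have $\nu_X=\pi$, and the bound is immediate.

Let $X$ be regular, and put $t(w)=w^T\Sigma_X^{-1}w/m$. On the sphere, the densities of $\pi_X$ and $\nu_X$ are proportional to $e^{-mt/2}$ and $t^{-m/2}$, respectively. Hence

$$\frac{d\pi_X}{d\nu_X}=\frac{e^{-\psi}}{\int e^{-\psi}\,d\nu_X},\qquad\psi=\frac m2(t-1-\log t)\ge0.$$

Under $\nu_X$, the variable $t$ is distributed as $(|\xi|^2/m)/(\xi^T\Sigma_X\xi)$ with $\xi$ standard Gaussian. The numerator and denominator each have mean $1$ and variance at most $2\Lambda$, and $\Lambda$ is smaller than a suitable absolute constant.

By Chebyshev's inequality, $|t-1|\le C\sqrt\Lambda$ with probability at least $1/2$. In that case $\psi\le Cm\Lambda\le C(1+\theta)$. So $\int e^{-\psi}d\nu_X\ge\frac12e^{-C(1+\theta)}$. ◇

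#### 5.2.2 Lemmas for the Information Bound

In the next two lemmas, $v\sim\pi$ and $X\sim P_v$. The state $M$ before the block is conditionally independent of $X$ given $v$. The state $M'$ after the block is a function of $(M,X)$. Each state takes at most $2^s$ values.

Lemma 7 is the only place where the memory bound is used. It says that a vector drawn approximately from $\pi_X$ is nearly independent of any short summary of $X$.

**Lemma 7** *Let $v'$ be a random unit vector, jointly distributed with these variables, and let $T_1=\mathbf E\,D(\mathcal L(v'|X,M)\|\pi_X)$. Then*

$$I(v';M,M')\le(1+\gamma/10)\frac\Lambda{\sigma^2}T_1+C\Theta^5(1+s/m).$$

*Proof:* Assume that $T_1$ is finite. We introduce auxiliary variables in three steps, each using fresh randomness.

First, if $\xi_1,\xi_2\in\mathbb R^m$ are independent standard Gaussian vectors, then the direction of

$$V=\sigma\xi_1+\Psi_X\xi_2$$

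has law $\nu_X$. Given $(v',X)$, draw $(\xi_1,\xi_2)$ from the standard Gaussian law conditioned on $V/|V|=v'$.

Given $(X,M)$, the relative entropy of $(\xi_1,\xi_2)$ from the standard Gaussian law equals that of $v'$ from $\nu_X$, by the chain rule. Define

$$t_1=\mathbf E\,D(\mathcal L(\xi_1|\xi_2,X,M)\|\mathcal N(0,I)),\qquad t_2=\mathbf E\,D(\mathcal L(\xi_2|X,M)\|\mathcal N(0,I)).$$

Lemma 6 and (13) give

$$t_1+t_2\le T_1+C(1+\theta). \tag{14}$$

Second, apply Theorem 1 conditionally on $(X,M)$. This produces a vector $\xi_2'$, drawn given $(\xi_2,X,M)$, that is standard Gaussian and independent of $(X,M)$, with

$$\mathbf E|\xi_2-\xi_2'|^2\le2t_2.$$

Third, by (3), convexity, and (12),

$$\mathbf E\,D(\mathcal L(X|M,M')\|P_0)=I(X;M,M')+D(\mathcal L(X)\|P_0)\le2s+m.$$

Apply Theorem 1 conditionally on $(M,M')$. This produces a matrix $X'$, drawn given $(X,M)$, that has law $P_0$ and is independent of $(M,M')$, with

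$$\mathbf E\|X-X'\|_F^2\le4s+2m.$$

Use Lemma 5 when both matrices are regular. Otherwise use (13) and $\|\Psi_X\|_F,\|\Psi_{X'}\|_F\le1$. We obtain

$$E_0:=\frac{\mathbf E\|\Psi_X-\Psi_{X'}\|_F^2}{2\sigma^2}\le C\Theta^4(1+s/m). \tag{15}$$

By construction, $\xi_2'$ is independent of $(X,M,X')$. Hence $Y'=\Psi_{X'}\xi_2'$ is independent of $(M,M')$. Let $\mathcal F=(X,M,X',\xi_2,\xi_2')$, which determines $M$, $M'$, and $Y'$. By data processing and (3),

$$I(v';M,M')\le I(V,Y';M,M')=I(V;M,M'\,|\,Y')\le\mathbf E\,D\big(\mathcal L(V|\mathcal F)\,\|\,\mathcal N(Y',\sigma^2I)\big).$$

Given $\mathcal F$, the vector $\xi_1$ has law $\mathcal L(\xi_1|\xi_2,X,M)$, and $V-Y'$ equals $\sigma\xi_1$ plus the fixed vector

$$\Psi_X(\xi_2-\xi_2')+(\Psi_X-\Psi_{X'})\xi_2'.$$

The two summands have mean squares at most $2(\Lambda-\sigma^2)t_2$ and $2\sigma^2E_0$. By (4), Minkowski's inequality, and then the Cauchy–Schwarz inequality,

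$$\sqrt{I(v';M,M')}\le\sqrt{t_1}+\sqrt{(\Lambda/\sigma^2-1)t_2}+\sqrt{E_0}\le\sqrt{\frac\Lambda{\sigma^2}(t_1+t_2)}+\sqrt{E_0}.$$

Square this using $(x+y)^2\le(1+\gamma/10)x^2+(1+10/\gamma)y^2$, and substitute (14) and (15). ◇

To use Lemma 7, we move $v$ to a nearby vector about which the old state knows nothing.

**Lemma 8**

$$I(v;M'|M)\le(1+\gamma)\frac{\theta^2b}m\,I(v;M)+C\Theta^5(1+s/m).$$

*Proof:* Apply Theorem 1 on the sphere, conditionally on $M$. This produces $v'$, drawn given $(v,M)$ with fresh randomness, that has law $\pi$, is independent of $M$, and satisfies

$$\mathbf E|v-v'|^2\le2I(v;M)/(m-2). \tag{16}$$

Let $T=\mathbf E\,D(P_v\|P_{v'})$. By (12) and (16),

$$(1+\theta)T\le\theta^2b\,I(v;M)/(m-2). \tag{17}$$

Given $(v,v',M)$, the block has law $P_v$. Thus (3) gives

$$T=T_0+\mathbf E\,D(\mathcal L(X|v',M)\|P_{v'}),\qquad T_0=I(v;X|v',M).$$

Since $\mathcal L(v'|M)=\pi$, the last term is the average relative entropy of $\mathcal L(v',X|M)$ from the joint law $\pi(dv')P_{v'}(dX)$. Apply the chain rule with $X$ first. It shows that this term is at least the quantity $T_1$ of Lemma 7. So $T_0+T_1\le T$.

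By the chain rule and data processing,

$$I(v;M'|M)\le I(v';M'|M)+I(v;M'|v',M)\le I(v';M,M')+T_0.$$

Since $\Lambda\ge\sigma^2$, Lemma 7 bounds the right side by

$$\frac{1+\gamma/10}{(1-\gamma/10)^2}(1+\theta)T+C\Theta^5(1+s/m).$$

Now use (17), together with $m/(m-2)\le1+\gamma/10$ and $(1+\gamma/10)^2(1-\gamma/10)^{-2}\le1+\gamma$. ◇

*Proof of Theorem 3:* Fix the random string of the algorithm. Divide the stream into at most $C\Theta^2(1+n/m)$ blocks of sizes $b_j\le b_0$. Let $I_j$ be the mutual information between $v$ and the state after block $j$. Then $I_0=0$, and Lemma 8 gives

$$I_j\le\Big(1+(1+\gamma)\frac{\theta^2b_j}m\Big)I_{j-1}+C\Theta^5(1+s/m).$$

The final state $M$ therefore satisfies

$$I(v;M)\le C\Theta^7(1+n/m)(1+s/m)\,e^{(1+\gamma)\theta^2n/m}.$$

Choose $v'$ for this state as in (16). It is uniform and independent of $H$, so

$$\mathbf E|H^Tv|^2\le2\,\mathbf E|H^Tv'|^2+2\,\mathbf E|v-v'|^2\le\frac{2k}m+\frac{4I(v;M)}{m-2}.$$

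This proves (11). The last statement of the theorem follows from $(1+\gamma)(1-\alpha-\gamma)\le1-\alpha-\gamma^2$. ◇

### 5.3 Proof of Theorem 4

Take $n=m$, $\theta=\rho/2$, and $\gamma=1$. Since $\log C_0\le\rho^2\le\log m$, a large $C_0$ makes $\theta$ and $m$ large and ensures $m\ge C\Theta^4$.

A matrix from the spiked model can be written as $\sqrt\theta\,vg^T+Z$, with $g$ and $Z$ independent and standard Gaussian. Multiply it by $m$ and round its entries to obtain $A$. Rounding can be done one column at a time, so Theorem 3 applies to the given algorithm run on $A$. It yields

$$\mathbf E|H^Tv|^2\le0.02+C(1+\rho)^7e^{-\rho^2/2}\le0.021.$$

Thus $|H^Tv|\le1/2$ with probability at least $0.916$.

Write $A/m=\sqrt\theta\,vg^T+Z'$. With probability at least $0.99$ we have $\|Z'\|_2\le3\sqrt m$ and $0.9\sqrt m\le|g|\le2\sqrt m$. On this event the entries of $A$ are bounded by $m^2$, and

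$$\sigma_2(A/m)\le3\sqrt m,\qquad\sigma_1(A/m)\ge\tfrac12\sqrt{\theta m}.$$

Hence $\sigma_1^2\ge\rho\sigma_2^2/72$. Furthermore,

$$|(I-vv^T)u|\le\|Z'\|_2/\sigma_1(A/m)\le6/\sqrt\theta\le0.2.$$

So, with probability at least $0.9$, the matrix has the required properties and $|H^Tu|\le0.7$. In that case

$$\|A-HH^TA\|_2^2\ge\sigma_1^2(1-|H^Tu|^2)\ge\sigma_1^2/2.$$

The distribution of $A$, and the properties required of it, are invariant under permutations of the columns. Averaging gives a fixed matrix for which the conclusion holds in the random order model. ◇

## 6 A Matching Algorithm for Independent Columns

### 6.1 The Algorithm

The constant in Theorem 3 is attained by Oja's iteration, applied in blocks to a subspace. We include the analysis for completeness. It is a drift calculation of the usual kind, as in [2, 12].

> **SpikedSVD Algorithm**
>
> **Input:** $\theta,\alpha,\gamma$, and columns from the spiked model.
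>
> **Output:** a unit vector $h\in\mathbb R^m$.
>
> - Set $r=\lceil m^\alpha\log^4m\rceil$, $b=\lceil m/\log m\rceil$, and $\eta=\theta/m$. Let $U$ be an orthonormal basis of a uniformly random subspace of dimension $r$.
> - Repeat $\lceil(1-\alpha+\gamma/2)m\log m/(\theta^2b)\rceil$ times: read $b$ columns $X$, and replace $U$ by an orthonormal basis of the range of $U+\eta XX^TU$.
> - Read $n'=\lceil\gamma m\log m/(3\theta^2)\rceil$ further columns $X$. Return the top left singular vector of $XX^TU/n'-U$.

Figure 3: The SpikedSVD Algorithm

### 6.2 Analysis of the Memory and Error

**Theorem 5** *Fix $\theta>0$, $0\le\alpha<1$, and $0<\gamma\le1$. In the spiked model, for large $m$,* SpikedSVD *uses $O(m^{1+\alpha}\log^5m)$ bits and at most $(1-\alpha+\gamma)m\log m/\theta^2$ columns. Its output satisfies $(h^Tv)^2\to1$ in probability as $m\to\infty$.*

*Proof:* Implied constants may depend on the fixed parameters. Let $\mu=|U^Tv|$. Initially $\mu^2\ge r/(2m)$ with probability $1-o(1)$.

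Consider a step with $\mu\ge\log^2m/(2\sqrt m)$. Put $w=UU^Tv/\mu$, which is a unit vector with $v^Tw=\mu$. Conditioning on $X^Tw$ gives

$$XX^Tw=\chi\,(w+\theta\mu v)+\sqrt{\chi(1+\theta\mu^2)}\,\zeta.$$

Here $\chi$ is chi-squared with $b$ degrees of freedom. The vector $\zeta$ is an independent centered Gaussian, orthogonal to $w$, with covariance at most $I+\theta vv^T$. With probability $1-O(1/m)$,

$$\chi=(1+o(1))b,\qquad|\zeta|^2\le(1+o(1))m,\qquad|v^T\zeta|=O(\sqrt{\log m}).$$

Let $\epsilon=\eta\chi=o(1)$. The new subspace contains $y=w+\eta XX^Tw$. The contribution of $\zeta$ to $v^Ty$ is $O(m^{-1/2})=o(\epsilon\mu)$. Hence

$$v^Ty\ge\mu\big(1+\epsilon(1+\theta-o(1))\big),\qquad|y|^2\le1+\epsilon\big(2+\theta+\theta(2+\theta)\mu^2+o(1)\big).$$

It follows that the change in $\log\mu^2$ is at least

$$\frac{\theta^2b}m\big(1-(2+\theta)\mu^2-o(1)\big). \tag{18}$$

There are $O(\log^2m)$ steps, so we may take a union bound over them.

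Let $\mu_0^2=\gamma/(8(2+\theta))$. While $\mu\le\mu_0$, the quantity (18) is at least $(1-\gamma/4)\theta^2b/m$. It is always at least $-o(1)$. Since $(1-\gamma/4)(1-\alpha+\gamma/2)\ge1-\alpha$, the overlap $\mu$ reaches $\mu_0$, and afterwards stays above $\mu_0/2$.

In the last step $n'/m\to\infty$. The matrix formed there is therefore within $o(1)$ of $\theta v(U^Tv)^T$ in the spectral norm, so $(h^Tv)^2\to1$.

Only $U$ and the running sum $XX^TU$ are stored, and with probability $1-o(1)$ their entries are polynomially bounded. The matrix $(I+\eta XX^T)U$ has smallest singular value at least $1$. Keeping $O(\log m)$ bits per entry therefore changes $\mu$ by at most $m^{-5}$ per step. This is absorbed in (18) and in the last step. ◇

## 7 Discussion and Conclusion

For rank one and one pass in random order, the Frobenius term in the spectral bound (1) can be removed in nearly linear memory. The price is a factor of order $\sqrt{\log m}$ in the squared error, and no algorithm with $m^{2-\Omega(1)}$ bits pays asymptotically less.

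Both tradeoffs in Figure 1 reflect the same mechanism. Up to factors polynomial in $\Theta$, a memory of $s$ bits can extract about $s/m$ units of information about $v$ from a block without prior knowledge. Each further column multiplies what is known by at most about $1+\theta^2/m$. Estimation requires order $m$ units.

The results have three restrictions. First, the lower bounds apply to outputs of rank up to $m/100$, but our algorithms are for rank one. We do not know whether a factor $O(\sqrt{\log m})$ is attainable for every $k$ with about $mk$ numbers. Second, the constant $K$ in Theorem 2 is very large, and we have not tried to make that algorithm practical. Third, Lemma 8 uses the conditional independence of a block and the preceding state, which fails when the same columns are read again. The sharp tradeoff among passes, memory, and samples is not settled by our argument.
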